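\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathsf A}
\newcommand{\E}{\operatorname{E}}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\VaR}{\operatorname{VaR}}
\newcommand{\ES}{\operatorname{ES}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vr}{\bm r}
\newcommand{\vv}{\bm v}
\newcommand{\vz}{\bm z}
\newcommand{\vxi}{\bm\xi}
\newcommand{\mZ}{\bm Z}
\newcommand{\mT}{\bm T}

\title{Ranking Systemic Risk Forecasts:\\ The Statistical Price of Multi-Objective Elicitability}
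\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Forecasts of CoVaR, CoES and MES, reported together with a value-at-risk, admit consistent scores in the lexicographic order. We determine how much data it takes to rank them. Placing the correct forecasts above a rival with root mean squared error $\eps$ requires of the order of $\eps^{-4}$ observations, whereas $\eps^{-2}$ suffice for value-at-risk and expected shortfall. The lower bound holds for every real- or vector-valued score and, at high confidence, for every method whose verdicts are free of cycles. For risk measures defined in $m$ stages the order is $\eps^{-2^m}$, so each lexicographic level squares the sample size. A weighted sum of the lexicographic components attains this order. An explicit head-to-head backtest needs only $\eps^{-2}$ observations, but its verdicts can be cyclic.
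\end{abstract}

\section{Motivation}

A regulator who receives risk forecasts from several models would like to order the models by their track records. For an elicitable risk measure this is done by averaging a strictly consistent score. Value-at-risk (VaR) is elicitable, and so is the pair of VaR and expected shortfall (ES) \citep{FZ16}. Comparative backtests for these measures rest on this fact \citep{NZ17}.

Systemic risk measures behave differently. CoVaR and CoES \citep{AB16,GE13} and the marginal expected shortfall (MES) of \citet{Aea17} describe a loss $Y$ given that a reference loss $X$ exceeds its VaR. \citet{FH24} prove, under smoothness conditions, that reporting this VaR as well does not make them elicitable. They introduce \emph{multi-objective elicitability} instead. One score assesses the VaR forecast, a second assesses the systemic forecast, and the two are ordered lexicographically. The same device has since been used for capital allocations \citep{KCL24} and copulas \citep{FH24b}.

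This settles the comparison of expected scores. In a finite sample, however, one cannot tell whether two expected VaR scores are exactly equal, and only in that case does the lexicographic order consult the systemic forecasts. It is therefore not clear what multi-objective elicitability is worth statistically. Can systemic risk forecasts be ranked from as little data as VaR and ES forecasts, by these scores or by any other method?

We show that they cannot, and we find the order of the loss. The task we study is the least one can ask of a comparative backtest: it should prefer the correct forecasts to any rival whose root mean squared error is at least $\eps$. Theorem~\ref{thm:main} contains three findings.

First, the best ranking by average scores needs of the order of $\eps^{-4}\log(1/\gamma)$ observations to achieve error probability $\gamma$. For VaR and ES, $\eps^{-2}\log(1/\gamma)$ are enough. The lower bound covers all scores with values in a finite-dimensional ordered vector space, with no smoothness or moment conditions. For $\gamma\le\eps^2$ it covers every acyclic method, whether or not it is based on scores.

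Second, the loss compounds. For a chain of $m$ institutions, each assessed given the distress of its predecessors, the order is $\eps^{-2^m}\log(1/\gamma)$. It is attained by a real-valued score whose weights depend on $\eps$.

Third, the loss is caused by the demand for a ranking. For every $m$, two forecasters can be compared head to head with $\eps^{-2}\log(1/\gamma)$ observations.

To our knowledge, no sharp sample size cost of non-elicitability was known. The theory of elicitation complexity measures its cost by the dimension of the report \citep{FK21,Jia26}. Sample size bounds for forecast comparisons concern elicitable targets, such as event probabilities \citep{FGTW21} or tail quantiles and intervals \citep{Coe26}. The last paper quantifies the effect of rare exceedances, which \citet{FH24} also stress. The effect found here is a separate one, and it is present at all probability levels.

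Several ingredients have precedents. Replacing an empirical criterion by pairwise tests is the idea behind the estimators of \citet{Bir06} and \citet{BBS17}. Cycles obstruct truthful implementation in \citet{Roc87}, and bounds on cyclic winning probabilities are classical \citep{Usi64}. Exponents that double with each stage occur in the error bounds of \citet{Stu00} for degenerate matrix inequalities. Our main new step is the construction of a cycle of forecasts in Proposition~\ref{prop:cycle}.

Section~\ref{sec:def} sets up the problem, Section~\ref{sec:results} states the results, and Section~\ref{sec:disc} concludes. All longer proofs are in the Supplement. Vectors are set in bold, $|\cdot|$ is the Euclidean norm, and $\E[U;B]=\E[U\one_B]$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on the risk measure and on the objects in Assumption~\ref{ass}.

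\section{Formal definition of the risk measures and the backtests}\label{sec:def}

\subsection{CoVaR, CoES, MES and longer chains}

Fix $m\ge2$ and levels $\alpha_1,\dots,\alpha_m\in(0,1)$. An observation is a vector of losses $\mZ=(X_1,\dots,X_m)$, and we write $Y=X_m$. For a vector $\vv$ whose first $j$ entries are real, the event that the first $j$ positions are in distress is
\[
D_j(\vv)=\{\vz\in\R^m\colon x_1>v_1,\dots,x_j>v_j\},\qquad D_0(\vv)=\R^m .
\]
Let $\tau$ be one of the functionals $\VaR_{\alpha_m}$, the mean, or $(\VaR_{\alpha_m},\ES_{\alpha_m})$. For a distribution $F$ of $\mZ$, define $\mT(F)=\vr^*=(r^*_1,\dots,r^*_m)$ recursively by
\[
r_j^*=\VaR_{\alpha_j}\big(X_j\mid \mZ\in D_{j-1}(\vr^*)\big)\quad(j<m),
\qquad
r_m^*=\tau\big(Y\mid \mZ\in D_{m-1}(\vr^*)\big).
\]
For $m=2$, the three choices of $\tau$ give (VaR, CoVaR), (VaR, MES) and (VaR, CoVaR, CoES). Each scalar entry of a forecast lies in a compact interval $I$, so the action domain $\A$ is $I^m$ or $I^{m+1}$. We work on a class $\F$ of distributions that is regular and not too small.

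\begin{assumption}\label{ass}
\begin{enumerate}
\item[\rm(a)] There is $K<\infty$ such that every $F\in\F$ satisfies $\mT(F)\in\A$, $\E_F\exp(|Y|/K)\le K$ and, for all $j\le m$ and all intervals $I'\subseteq I$ of length $\ell$,
\[
\E_F\big[\exp(|Y|/K);X_j\in I'\big]\le K\ell,
\qquad
F\big(\{x_j\in I'\}\cap D_{j-1}(\mT(F))\big)\ge \ell/K .
\]
\item[\rm(b)] There are $\kappa\in(0,1/2)$ and a distribution $F_0$ with a continuous positive density $f_0$ such that $\F$ contains every probability density $f$ with $|f-f_0|\le\kappa f_0$. The point $\mT(F_0)$ is interior to $\A$, and $\vv\mapsto F_0(D_j(\vv))$ is continuously differentiable for $j<m$.
\end{enumerate}
\end{assumption}

For example, the neighbourhood in (b) of any non-degenerate normal distribution satisfies the assumption for large $I$ and $K$. If $\tau=\VaR_{\alpha_m}$, the proofs remain valid with $|Y|$ replaced by $0$, so CoVaR needs no moment condition.

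\subsection{Comparisons, rankings and scores}

\begin{defn}\label{def:rank}
A \emph{comparison} assigns to each sample $(\vz_1,\dots,\vz_n)$ an asymmetric relation ``is preferred to'' on the forecast sequences in $\A^n$. The verdict on any two sequences is measurable in the sample.
\begin{enumerate}
\item[(i)] It is a \emph{ranking} if, for every sample, the relation has no cycles.
\item[(ii)] It is a \emph{score ranking} if $(\vr_t)$ is preferred to $(\vr'_t)$ exactly when
$\sum_t\bm S(\vr_t,\vz_t)\prec\sum_t\bm S(\vr_t',\vz_t)$.
Here $\bm S$ is measurable in $\vz$ and takes values in a finite-dimensional space with a vector partial order $\preceq$.
\end{enumerate}
\end{defn}

Every method that gives each forecaster a grade in an ordered set, computed from the sample and from that forecaster's own reports, is a ranking. The score in (ii) need not be consistent.

An \emph{$\eps$-scenario} consists of independent observations $\mZ_t\sim F_t\in\F$ and rival forecasts $\vr_t\in\A$ with
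\begin{equation}\label{eq:sep}
\frac1n\sum_{t=1}^n|\vr_t-\mT(F_t)|^2\ge\eps^2 .
\end{equation}
A comparison errs if it does not prefer $(\mT(F_t))$ to $(\vr_t)$. Its worst-case error is the supremum of the probability of this event over all $\eps$-scenarios. We write
\[
\err_n^{\mathrm{cmp}}(\eps)\le\err_n^{\mathrm{rk}}(\eps)\le\err_n^{\mathrm{sc}}(\eps)
\]
for the infimum of the worst-case error over comparisons, rankings and score rankings, respectively. All of these methods may depend on $n$, $\eps$ and $\F$. Restricting attention to independent observations only strengthens the lower bounds. The upper bounds will be proved for dependent data.

\section{Sample size results for CoVaR, CoES and MES}\label{sec:results}

\subsection{Each level squares the sample size}

\begin{thm}\label{thm:main}
Under Assumption~\ref{ass} there are $c,C,\eps_0>0$ such that for all $n\ge1$ and $\eps\in(0,\eps_0]$, with $h=\eps^{2^{m-1}}$,
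\begin{enumerate}
\item[\rm(i)] $\frac13\exp(-Cn\eps^2)\le\err_n^{\mathrm{cmp}}(\eps)\le\exp(-cn\eps^2)$;
\item[\rm(ii)] $\frac14\exp(-Cn\eps^{2^m})\le\err_n^{\mathrm{sc}}(\eps)\le\exp(-cn\eps^{2^m})$;
\item[\rm(iii)] $c\,h^{3/4}\exp(-Cn\eps^{2^m})\le\err_n^{\mathrm{rk}}(\eps)\le\exp(-cn\eps^{2^m})$.
\end{enumerate}
The lower bounds remain true if \eqref{eq:sep} measures the error in the systemic component $r_m$ only.
\end{thm}

Thus, for $\gamma\le1/5$, the smallest sample size that gives worst-case error at most $\gamma$ has order
\[
\eps^{-2}\log(1/\gamma)\ \text{ for comparisons},
\qquad
\eps^{-2^m}\log(1/\gamma)\ \text{ for score rankings}.
\]
The second order also holds for arbitrary rankings once $\gamma\le h$. At a fixed confidence level, average scores can therefore resolve errors in CoVaR, CoES or MES forecasts of order $n^{-1/4}$, and no smaller. Taking $n$ of order $\eps^{-3}$ in (iii) shows that, for small $\eps$, a comparison attaining the upper bound in (i) must produce cycles.

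\subsection{Backtests that attain the bounds}

If stage $j$ is a quantile, let $s_j(q,x)=\int_0^q(\one\{x\le u\}-\alpha_j)\dd u$. Up to a function of $x$, this is the pinball loss. If $\tau$ is the mean, let $s_m(\mu,y)=\mu^2-2\mu y$. If $\tau=(\VaR_{\alpha_m},\ES_{\alpha_m})$, we use a score from the family of \citet{FZ16},
\[
s_m\big((q,e),y\big)=\Lambda\int_0^q(\one\{y\le u\}-\alpha_m)\dd u+e^2-2e\Big(q+\frac{(y-q)_+}{1-\alpha_m}\Big),
\]
where $\Lambda=1+2\max_{x\in I}|x|/(1-\alpha_m)$. Put
\[
S_j(\vr,\vz)=\one_{D_{j-1}(\vr)}(\vz)\,s_j(r_j,x_j).
\]
Then $(S_1,\dots,S_m)$ is a lexicographic score of the kind introduced by \citet{FH24}. For constants $c_0,\vartheta\in(0,1)$, define
\begin{align}
S^\eps(\vr,\vz)&=\sum_{j=1}^m\lambda_jS_j(\vr,\vz),\qquad \lambda_j=(c_0\eps)^{2^m-2^{m-j+1}},\label{eq:Seps}\\
H(\vr,\vr',\vz)&=\sum_{j=1}^m\vartheta^j\big(\one_{D_{j-1}(\vr)}(\vz)+\one_{D_{j-1}(\vr')}(\vz)\big)\big(s_j(r_j',x_j)-s_j(r_j,x_j)\big).\label{eq:H}
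\end{align}
For $m=2$, the first is $S^\eps=S_1+c_0^2\eps^2S_2$. The second is antisymmetric in $(\vr,\vr')$, and it evaluates both systemic forecasts on the same distress days.

\begin{prop}\label{prop:upper}
Suppose Assumption~\ref{ass}\,{\rm(a)} holds, $\eps\le1$, and $c_0,\vartheta$ are small enough. Let $(\mZ_t)$ be adapted to a filtration $(\mathfrak F_t)$, with conditional distributions $F_t\in\F$ given $\mathfrak F_{t-1}$. Let $\vr_t$ be $\mathfrak F_{t-1}$-measurable. The probability that \eqref{eq:sep} holds and $(\mT(F_t))$ is not preferred to $(\vr_t)$ is at most
\begin{enumerate}
\item[\rm(i)] $\exp(-cn\eps^2)$, if $(\vr_t)$ is preferred to $(\vr_t')$ whenever $\sum_tH(\vr_t,\vr'_t,\mZ_t)>0$;
\item[\rm(ii)] $\exp(-cn\eps^{2^m})$ for the score ranking given by $S^\eps$.
\end{enumerate}
\end{prop}

The proposition also holds for $m=1$. Part (ii) then gives the rate $\eps^{-2}$ for ranking forecasts of VaR, of the mean, and of (VaR, ES).

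\begin{rem}
The lexicographic order corresponds to infinitely small weight ratios $\lambda_{j+1}/\lambda_j$, and its worst-case error does not tend to zero. Take $F_t=F_0$. Let the rival be wrong by $\eps$ in the last component and report $r_1^*+\delta$ in the first. With probability tending to one as $\delta\downarrow0$, the rival's total first score exceeds the correct one by $\delta\sum_t(\one\{X_{1,t}\le r_1^*\}-\alpha_1)$. This sum is negative with probability tending to $1/2$ as $n\to\infty$.
\end{rem}

\subsection{A cycle of forecasts, and Diebold--Mariano tests}

The lower bounds for rankings come from the following construction. Indices $k$ run through the integers modulo $L$.

\begin{prop}\label{prop:cycle}
Suppose Assumption~\ref{ass} holds and $\eps$ is small, and put $h=\eps^{2^{m-1}}$. There are an even $L\le Ch^{-1/2}$ and forecasts $\vr^1,\dots,\vr^L\in\A$ with the following properties.
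\begin{enumerate}
\item[\rm(a)] At least $6^{1-m}L$ indices $k$ satisfy $|r_m^{k+1}-r_m^k|^2\ge6^m\eps^2$.
\item[\rm(b)] For every Borel set $B$ with $F_0(B)\le h$, there are distributions $F_k^\pm$ and $Q_k^\pm$ in the neighbourhood of Assumption~\ref{ass}\,{\rm(b)} such that
\[
\mT(F_k^+)=\vr^k,\qquad \mT(F_k^-)=\vr^{k+1},\qquad \Big|\frac{\mathrm dQ_k^\pm}{\mathrm dF_k^\pm}-1\Big|\le Ch .
\]
The signed measure $\nu=Q_k^+-Q_k^-$ does not depend on $k$, and its restriction to $B$ is zero.
\end{enumerate}
\end{prop}

So, up to an error of order $h$, one and the same change $\nu$ in the distribution makes $\vr^k$ correct in place of $\vr^{k+1}$, all the way round a closed loop. A ranking cannot reward this change at every step.

For $m=2$, the loop has width of order $\eps$ in the VaR direction and height of order one in the systemic direction. Its steps in these directions have orders $\eps^2$ and $\eps$. The measure $\nu$ alters the dependence between $X$ and $Y$ near the VaR. It raises the systemic risk for thresholds on one side of the loop and lowers it for thresholds on the other side. For larger $m$, such loops are nested inside each other.

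The Diebold--Mariano (\citeyear{DM95}) tests of \citet{FH24} need not be rankings in the sense of Definition~\ref{def:rank}. The same cycle nevertheless limits their signal-to-noise ratio.

\begin{cor}\label{cor:DM}
For small $\eps$ there is an i.i.d.\ sequence $(F_t,\vr_t,\mZ_t)$, with $\mZ_t\sim F_t\in\F$ given $(F_t,\vr_t)$ and $\E|\vr_t-\mT(F_t)|^2\ge\eps^2$, that has the following property. Let $\bm S$ be any vector-valued score such that $\bm d_t=\bm S(\vr_t,\mZ_t)-\bm S(\mT(F_t),\mZ_t)$ has a finite invertible covariance matrix $\bm\Omega$. Then the non-centrality of the Wald statistic satisfies
\[
n\,\E[\bm d_t]^\top\bm\Omega^{-1}\E[\bm d_t]\le Cn\eps^{2^m}.
\]
Neither the sequence nor $C$ depends on $\bm S$.
\end{cor}

\section{Discussion and outlook}\label{sec:disc}

Multi-objective elicitability does make systemic risk forecasts rankable, provided the lexicographic order is replaced by the finite weights in \eqref{eq:Seps}. The proof of this uses only inequality \eqref{eq:stage}, so it applies to any lexicographic score that satisfies that inequality. Theorem~\ref{thm:main} shows that the resulting rate cannot be improved in general.

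A regulator who only compares an internal model with a standard model does not need a ranking. In that case \eqref{eq:H} restores the usual rate. With several models, one can run all pairwise comparisons and look for a model that wins each of them. Such a model need not exist when all are misspecified.

The bounds are worst-case statements over time-varying distributions, for an evaluator who sees only forecasts and outcomes. We have not tracked how the constants depend on the levels $\alpha_j$. Also, because of the factor $h^{3/4}$ in Theorem~\ref{thm:main}\,(iii), we do not determine the sample size needed by rankings other than score rankings when $\gamma$ is much larger than $h$.

\appendix
\section*{Supplement}

\section{Proof of Proposition~\ref{prop:upper}}

Fix $F\in\F$ and $\vr\in\A$. Write $\vr^*=\mT(F)$, $\delta_j=|r_j-r_j^*|$ and $\delta_{<j}=\sum_{i<j}\delta_i$. Let $E_j$ be the symmetric difference of $D_{j-1}(\vr)$ and $D_{j-1}(\vr^*)$. On $E_j$, some $X_i$ with $i<j$ lies between $r_i$ and $r_i^*$. Hence
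\begin{equation}\label{eq:strip}
\E[\exp(|Y|/K);E_j]\le K\delta_{<j}.
\end{equation}
Put $\Delta_j=s_j(r_j,X_j)-s_j(r_j^*,X_j)$. We have
\begin{equation}\label{eq:basic}
|s_j(r_j,X_j)|\le C(1+|Y|),\qquad |\Delta_j|\le C(1+|Y|)\delta_j,\qquad \E[\Delta_j;D_{j-1}(\vr^*)]\ge c\delta_j^2 .
\end{equation}
The first two bounds hold because $I$ is compact. For the third, note that $D_{j-1}(\vr^*)$ has probability $\prod_{i<j}(1-\alpha_i)$, and let $G$ be the conditional distribution function of $X_j$ on this event. For a quantile, the conditional mean of $\Delta_j$ is $\rho=\int_{q^*}^q(G(u)-\alpha_j)\dd u\ge(q-q^*)^2/(2K)$. For the mean it is $\delta_m^2$. For the pair, the identity $q+\E_G(Y-q)_+/(1-\alpha_m)=e^*+\rho/(1-\alpha_m)$ shows that it equals
\[
(e-e^*)^2+\Big(\Lambda-\frac{2e}{1-\alpha_m}\Big)\rho\ \ge\ (e-e^*)^2+\rho .
\]

\emph{The statistic $H$.} The $j$th summand of $H(\vr^*,\vr,\mZ)$, without its weight $\vartheta^j$, has mean at least
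\[
2c\delta_j^2-C\delta_j\delta_{<j}\ge c\delta_j^2-C\sum_{i<j}\delta_i^2
\]
by \eqref{eq:strip} and \eqref{eq:basic}. For small $\vartheta$ this gives $\E H\ge c|\vr-\vr^*|^2$. Moreover, $|H|\le C(1+|Y|)|\vr-\vr^*|$. Since $\exp(-x)\le1-x+x^2\exp|x|$, a small constant $u>0$ satisfies
\begin{equation}\label{eq:mgfH}
\log\E\exp(-uH)\le-c|\vr-\vr^*|^2 .
\end{equation}

\emph{The score $S^\eps$.} Let $d_j=S_j(\vr,\mZ)-S_j(\vr^*,\mZ)$. It differs from $\one_{D_{j-1}(\vr^*)}\Delta_j$ by at most $C(1+|Y|)\one_{E_j}$. Therefore $\E d_j\ge c\delta_j^2-C\delta_{<j}$, and $\E[d_j^2\exp(u|d_j|)]\le C(\delta_j^2+\delta_{<j})$ for all small $u$. For a small constant $u>0$ we obtain
\begin{equation}\label{eq:stage}
\log\E\exp(-ud_j)\le-c\delta_j^2+C\delta_{<j}.
\end{equation}
The weights satisfy $1=\lambda_1\ge\dots\ge\lambda_m$ and $\lambda_{j+1}^2/\lambda_j=(c_0\eps)^{2^m}$. Applying H\"older's inequality and completing squares,
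\begin{align}
\log\E\exp\Big(-\frac um\sum_j\lambda_jd_j\Big)
&\le-c\sum_j\lambda_j\delta_j^2+C\sum_{j<m}\lambda_{j+1}\delta_j\notag\\
&\le-c\,(c_0\eps)^{2^m-2}|\vr-\vr^*|^2+C(c_0\eps)^{2^m}.\label{eq:mgfS}
\end{align}
The constants here do not depend on $c_0$.

\emph{Conclusion.} Apply \eqref{eq:mgfH} or \eqref{eq:mgfS} at each date, conditionally on $\mathfrak F_{t-1}$. In either case the comparison errs when $\sum_tU_t\le0$, for adapted variables $U_t$ with
\[
\log\E[\exp(-U_t)\mid\mathfrak F_{t-1}]\le-a|\vr_t-\mT(F_t)|^2+a'.
\]
Thus $\exp\sum_t(-U_t+a|\vr_t-\mT(F_t)|^2-a')$ has mean at most one. By Markov's inequality, the probability in question is at most $\exp(-n(a\eps^2-a'))$. For $H$ we have $a\eps^2-a'=c\eps^2$. For $S^\eps$ we have $a\eps^2-a'=(c\,c_0^{-2}-C)(c_0\eps)^{2^m}$, and the bracket is positive for small $c_0$. \qed

\section{Proof of Proposition~\ref{prop:cycle}}

We first build a closed orbit in which each coordinate is driven by the previous one. We then turn its points into forecasts.

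\subsection{A closed orbit}

\begin{lem}\label{lem:orbit}
Let $N$ be a positive multiple of $6$, and put $N_j=N^{2^{m-j}}$ and $L=12N_2$. There are points $\bm u^k\in[-3,3]^m$, indexed modulo $L$, and $1$-Lipschitz functions $g_2,\dots,g_m$ on $\R$ with $|g_j|\le1/(2N_j)$, such that
\begin{equation}\label{eq:orbit}
|u_1^{k+1}-u_1^k|=1/N_1,\qquad u_j^{k+1}-u_j^k=g_j(u_{j-1}^k)+g_j(u_{j-1}^{k+1})\quad(j\ge2).
\end{equation}
Moreover, $|u_m^{k+1}-u_m^k|=1/N$ for at least $6^{1-m}L$ indices $k$.
\end{lem}

\begin{proof}
Let $I_1=[0,6/N_2]$, and $I_j=[0,1]$ for $j\ge2$. A \emph{passage} of $u_j$ is a monotone run of steps of size $1/N_j$ from one end of $I_j$ to the other. We construct the coordinates inductively, maintaining three properties:
\begin{itemize}
\item each step of $u_j$ belongs to a passage or has neither endpoint in the interior of $I_j$;
\item there are equally many upward and downward passages;
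\item the passages make up a fraction $6^{1-j}$ of all steps.
\end{itemize}
Let $u_1$ make one upward and one downward passage. As $N_1=N_2^2$, this takes $L$ steps.

Let $w$ be the $6$-periodic function that is linear between integers and takes the values $0,1,1,0,-1,-1$ at $0,\dots,5$. Its primitive $W(x)=\int_0^xw$ is $6$-periodic and takes the values $0,\frac12,\frac32,2,\frac32,\frac12$ at these points. Given $u_{j-1}$, put $g_j(u)=w(N_ju)/(2N_j)$ on $I_{j-1}$ and $g_j=0$ elsewhere. Put
\[
u_j^k=\begin{cases}
-\frac12+W(N_ju_{j-1}^k)&\text{during an upward passage of }u_{j-1},\\
-\frac12-W(N_ju_{j-1}^k)&\text{during a downward passage of }u_{j-1},\\
-\frac12&\text{otherwise.}
\end{cases}
\]
The endpoints of $N_jI_{j-1}$ are multiples of $6$, where $w$ and $W$ vanish. So $g_j$ is $1$-Lipschitz, and the three cases agree at the ends of a passage.

Outside the passages of $u_{j-1}$, both sides of the recursion in \eqref{eq:orbit} vanish. During a passage, $x=N_ju_{j-1}$ moves between neighbouring multiples of $1/N_j$, because $N_{j-1}=N_j^2$. Hence $w$ is linear on each step. The trapezoidal rule is then exact and gives \eqref{eq:orbit} for either direction of travel.

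Finally, $u_j\in[0,1]$ exactly when $u_{j-1}$ is in an upward passage and $x\in[1,2]\cup[4,5]$ modulo $6$. On these intervals $w=1$ and $w=-1$, respectively. So each period of $w$ yields one upward and one downward passage of $u_j$, which together fill a third of that period. This proves the three properties for $u_j$.
\end{proof}

\subsection{Perturbations of $F_0$}\label{sec:pert}

Translate $X_1,\dots,X_{m-1}$ so that the first $m-1$ components of $\mT(F_0)$ vanish. Call $\bm\varphi\colon[-1,1]^{m-1}\to\R^m$ \emph{admissible} if it is given in the form
\[
\varphi_j(\vv)=\sum_{i\le j}\varphi_{ji}(v_i)\quad(j<m),\qquad \varphi_m(\vv)=\varphi_{m,m-1}(v_{m-1}),
\]
with Lipschitz functions $\varphi_{ji}$. Let $\|\bm\varphi\|$ be the largest of their supremum norms and Lipschitz constants.

Let $U_+$ and $U_-$ be the uniform distributions on $[1,2]$ and $[-2,-1]$. Let $q_0$ be the $\alpha_m$-quantile of $Y$ given $D_{m-1}(\bm0)$ under $F_0$, and let $\eta$ be $U_+-U_-$ translated by $q_0$. For a Lipschitz function $\varphi$ on $[-1,1]$, the signed measure
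\[
\rho[\varphi]=-\varphi'(x)\one_{[-1,1]}(x)\dd x+\varphi(1)U_+-\varphi(-1)U_-
\]
has mass zero and gives mass $\varphi(v)$ to $(v,\infty)$ for $|v|\le1$. Define $\mu[\bm\varphi]$ as the sum of the following product measures on $\R^m$.
\begin{itemize}
\item There is one for each pair $i\le j<m$. Its $i$th factor is $\rho[\varphi_{ji}]$. If $i<j$, its $j$th factor is $U_+-U_-$. Its factors with index strictly between $j$ and $m$ are $U_-$. All other factors are $U_+$.
\item The last one is $U_+\otimes\dots\otimes U_+\otimes\rho[\varphi_{m,m-1}]\otimes\eta$.
\end{itemize}
The map $\mu$ is linear in the functions $\varphi_{ji}$. The measure for $(i,j)$ gives mass $\varphi_{ji}(v_i)$ to $D_j(\vv)$. It gives mass zero to $D_l(\vv)$ for $l<j$, since its $j$th factor has mass zero. It also gives mass zero to $D_l(\vv)$ for $j<l<m$, because of the factor $U_-$. Hence $\mu[\bm\varphi]$ has mass zero, and
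\begin{equation}\label{eq:mu}
\begin{aligned}
\mu[\bm\varphi](D_j(\vv))&=\varphi_j(\vv)\qquad(1\le j<m),\\
\mu[\bm\varphi]\big(D_{m-1}(\vv)\cap\{y\in\cdot\,\}\big)&=\varphi_{m-1}(\vv)U_++\varphi_m(\vv)\eta .
\end{aligned}
\end{equation}
Its support lies in a fixed compact set, so its density is bounded in modulus by $C\|\bm\varphi\|f_0$.

Let $p_j=\prod_{i\le j}(1-\alpha_i)$. For $\vxi=(\vv,\theta)\in\R^{m-1}\times\R$ near zero, define
\[
\Psi_j(\vxi)=p_j-F_0(D_j(\vv))\quad(j<m),\qquad \Psi_m(\vxi)=\theta .
\]
Then $\bm\Psi$ is continuously differentiable and $\bm\Psi(\bm0)=\bm0$. Its Jacobian $\bm J$ at zero is lower triangular, with last row $(0,\dots,0,1)$. Put
\[
G_{\vxi}=\frac{F_0(D_{m-1}(\vv)\cap\{y\in\cdot\,\})+\Psi_{m-1}(\vxi)U_++\theta\eta}{p_{m-1}},\qquad \vr(\vxi)=\big(\vv,\tau(G_{\vxi})\big).
\]
Suppose that $\|\bm\varphi\|$ is small and $\bm\varphi(\vv)=\bm\Psi(\vxi)$. Then $F_0+\mu[\bm\varphi]$ belongs to $\F$ and has a positive density. By \eqref{eq:mu}, it gives probability $p_j$ to $D_j(\vv)$ for $j<m$, and the conditional law of $Y$ on $D_{m-1}(\vv)$ is $G_{\vxi}$. Thus
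\begin{equation}\label{eq:realise}
\bm\varphi(\vv)=\bm\Psi(\vxi)\quad\Longrightarrow\quad \mT(F_0+\mu[\bm\varphi])=\vr(\vxi).
\end{equation}
Every $\vxi$ near zero arises in this way, with a constant $\bm\varphi$.

We next show that, for $\vxi$ and $\vxi'=(\vv',\theta')$ near zero,
\begin{equation}\label{eq:apart}
|\tau(G_{\vxi'})-\tau(G_{\vxi})|\ge c|\theta'-\theta|-C|\vv'-\vv| .
\end{equation}
By Assumption~\ref{ass}\,(a), we can write $G_{\vxi'}-G_{\vxi}=(\theta'-\theta)\eta/p_{m-1}+\omega$ with $\int(1+|y|)\dd|\omega|\le C|\vv'-\vv|$. For the mean, \eqref{eq:apart} follows from $\int y\dd\eta=3$. In the other two cases it suffices to consider the quantiles $q,q'$ of $G_{\vxi},G_{\vxi'}$. They lie in $I\cap(q_0-1,q_0+1)$, where the distribution function of $\eta$ equals $-1$. Since $G_{\vxi}(q)=\alpha_m=G_{\vxi'}(q')$,
\[
\frac{|\theta'-\theta|}{p_{m-1}}-C|\vv'-\vv|\le|G_{\vxi'}(q)-G_{\vxi}(q)|=|G_{\vxi'}(q)-G_{\vxi'}(q')|\le\frac{K}{p_{m-1}}|q-q'| .
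\]

\subsection{The forecasts and the distributions}

Take the orbit of Lemma~\ref{lem:orbit} and a small $b>0$. Define
\[
\xi_j^k=b^ju_j^k,\qquad \vr^k=\vr(\vxi^k),\qquad a_1=0,\qquad a_j(\vv)=b^jg_j(v_{j-1}/b^{j-1})\quad(j\ge2).
\]
The function $\bm\chi=\bm J\bm a$ is admissible, with $\|\bm\chi\|\le Cb$.

Fix $k$, and write $\vxi^k=\vxi=(\vv,\theta)$ and $\vxi^{k+1}=\vxi'=(\vv',\theta')$. By \eqref{eq:orbit},
\begin{equation}\label{eq:step}
\bm J(\vxi'-\vxi)=\bm\chi(\vv)+\bm\chi(\vv')+\bm\iota_k,\qquad \bm\iota_k=\bm J(\pm b/N_1,0,\dots,0)^\top .
\end{equation}
Let $\bm R=\bm\Psi(\vxi')-\bm\Psi(\vxi)-\bm J(\vxi'-\vxi)$. Then $R_m=0$. For $j<m$, the function $\Psi_j$ depends only on $v_1,\dots,v_j$, so
\[
|R_j|\le o(1)\,|(v_i'-v_i)_{i\le j}|\qquad\text{as }b\to0,
\]
uniformly in $N$ and $k$. There is therefore an affine admissible $\bm\varphi^k$ with $\|\bm\varphi^k\|=o(1)$ and
\[
\bm\varphi^k(\vv)=\bm\Psi(\vxi)+\bm\chi(\vv),\qquad \bm\varphi^k(\vv')=\bm\varphi^k(\vv)+\bm R .
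\]
Indeed, take $\varphi^k_m$ constant and, for $j<m$, take the gradient of $\varphi_j^k$ parallel to $(v_i'-v_i)_{i\le j}$. Regarding $\bm\iota_k$ as a constant admissible function, set
\[
P_k=F_0+\mu[\bm\varphi^k]-\mu[\bm\chi],\qquad
Q_k^-=F_0+\mu[\bm\varphi^k]+\mu[\bm\chi],\qquad
F_k^-=Q_k^-+\mu[\bm\iota_k].
\]
Now fix $b$, independently of $N$, so small that \eqref{eq:realise} and \eqref{eq:apart} apply and these three densities differ from $f_0$ by at most $\kappa f_0/2$. We have $\bm\varphi^k(\vv)-\bm\chi(\vv)=\bm\Psi(\vxi)$. By \eqref{eq:step}, we also have $\bm\varphi^k(\vv')+\bm\chi(\vv')+\bm\iota_k=\bm\Psi(\vxi')$. So \eqref{eq:realise} gives
\[
\mT(P_k)=\vr^k,\qquad \mT(F_k^-)=\vr^{k+1}.
\]
The difference $\nu_0=P_k-Q_k^-=-2\mu[\bm\chi]$ does not depend on $k$.

For at least $6^{1-m}L$ indices we have $|\theta'-\theta|=b^m/N$, while always $|\vv'-\vv|\le C/N^2$. By \eqref{eq:apart}, there is a constant $c_1>0$ such that these indices satisfy $|r_m^{k+1}-r_m^k|\ge c_1/N$ for large $N$. Choose $N$ as the largest multiple of $6$ with $c_1/N\ge6^{m/2}\eps$. This proves (a). As $N$ has order $1/\eps$, we also get $1/N_1\le Ch$ and $L=12N_1^{1/2}\le Ch^{-1/2}$. In particular, $|\mathrm dQ_k^-/\mathrm dF_k^--1|\le Ch$.

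It remains to accommodate the set $B$. Put
\[
\nu=\nu_0(\,\cdot\cap B^c)+\nu_0(B)\,F_0(\,\cdot\mid B^c),\qquad Q_k^+=Q_k^-+\nu .
\]
Then $\nu$ has mass zero and vanishes on $B$. The density of $Q_k^+$ equals that of $Q_k^-$ on $B$, and is within $Chf_0$ of that of $P_k$ off $B$. Since $\nu_0$ has bounded support,
\begin{equation}\label{eq:small}
\int(1+|y|)\dd|Q_k^+-P_k|\le Ch .
\end{equation}

We correct $Q_k^+$ slightly to restore the value $\vr^k$. For $\vr\in\A$, let $\bm V_{\vr}$ be the vector of the functions $\one_{D_0},\dots,\one_{D_{m-1}(\vr)}$, followed by
\begin{itemize}
\item $\one_{D_m(\vr)}$, if $\tau$ is the quantile;
\item $y\one_{D_{m-1}(\vr)}$, if $\tau$ is the mean;
\item $\one_{D_m(\vr)}$ and $y\one_{D_m(\vr)}$, formed with the quantile entry of $r_m$, if $\tau$ is the pair.
\end{itemize}
For a distribution $F$ with positive density, $\int\bm V_{\vr}\dd F$ determines whether $\mT(F)=\vr$. On a sufficiently large cube $\Gamma$, the components of $\bm V_{\vr}$ are linearly independent for every $\vr\in\A$. Their Gram matrix $\bm M_{\vr}=\int_\Gamma\bm V_{\vr}\bm V_{\vr}^\top\dd\vz$ is continuous in $\vr$, so its inverse is bounded on $\A$. With $\vr=\vr^k$, define
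\[
F_k^+(\mathrm d\vz)=Q_k^+(\mathrm d\vz)-\one_\Gamma(\vz)\,\bm V_{\vr}(\vz)^\top\bm M_{\vr}^{-1}\Big(\int\bm V_{\vr}\dd(Q_k^+-P_k)\Big)\dd\vz .
\]
By \eqref{eq:small}, the correction has density at most $Chf_0$ in modulus. By construction, $\int\bm V_{\vr}\dd F_k^+=\int\bm V_{\vr}\dd P_k$. So, for small $\eps$, both $Q_k^+$ and $F_k^+$ are distributions in the required neighbourhood, $|\mathrm dQ_k^+/\mathrm dF_k^+-1|\le Ch$, and $\mT(F_k^+)=\vr^k$. This proves (b). \qed

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:DM}}

The upper bounds in Theorem~\ref{thm:main} follow from Proposition~\ref{prop:upper}. For the lower bounds we use a change of measure. If $|\mathrm dQ/\mathrm dP-1|\le u\le1$, then $\E_P(\mathrm dQ/\mathrm dP)^3\le1+4u^2$. H\"older's inequality then gives, for every event $E$,
\begin{equation}\label{eq:com}
P^n(E)\ge Q^n(E)^{3/2}\exp(-2nu^2).
\end{equation}

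\begin{proof}[Proof of the lower bound in {\rm(i)}]
Let $F_1=F_0+\mu[(0,\dots,0,\theta)]$ as in Section~\ref{sec:pert}, where $\theta$ is a large constant times $\eps$. By \eqref{eq:realise} and \eqref{eq:apart}, the last components of $\mT(F_0)$ and $\mT(F_1)$ differ by at least $\eps$. Also, $|\mathrm dF_0/\mathrm dF_1-1|\le C\eps$. Consider the two constant forecast sequences with these values. By asymmetry, there is $i\in\{0,1\}$ such that sequence $i$ is not preferred to the other with $F_0^n$-probability at least $1/2$. By \eqref{eq:com}, the error in the scenario $F_t\equiv F_i$ is at least $2^{-3/2}\exp(-Cn\eps^2)$.
\end{proof}

For the remaining proofs, take the cycle of Proposition~\ref{prop:cycle} and a set $B$ to be specified. Draw an index $k$ and a sign $\sigma$ independently and uniformly, and put
\[
(\bm R,\bm R')=\begin{cases}(\vr^k,\vr^{k+1})&\text{if }\sigma=+,\\(\vr^{k+1},\vr^k)&\text{if }\sigma=-.\end{cases}
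\]
Let $P$ and $Q$ be the laws of $(k,\sigma,\mZ)$ when $\mZ\sim F_k^\sigma$ and $\mZ\sim Q_k^\sigma$, respectively. Then $|\mathrm dQ/\mathrm dP-1|\le Ch$. Under $P$, the forecast $\bm R$ is correct.

Take $n$ independent copies. Let $E_0$ be the event that $\frac1n\sum_t|R_{t,m}-R'_{t,m}|^2\ge\eps^2$. By Proposition~\ref{prop:cycle}\,(a) and Hoeffding's inequality, $Q^n(E_0)\ge1-\exp(-cn)$. Let $E_1$ be the event that $(\bm R_t)$ is not preferred to $(\bm R'_t)$. Conditionally on indices and signs for which $E_0$ holds, $P^n$ is an $\eps$-scenario. By \eqref{eq:com}, the error in one of these scenarios is therefore at least
\begin{equation}\label{eq:reduce}
P^n(E_0\cap E_1)\ge\big(Q^n(E_1)-\exp(-cn)\big)_+^{3/2}\exp(-Cnh^2).
\end{equation}

\begin{proof}[Proof of the lower bound in {\rm(ii)}]
\emph{Step 1: real-valued scores.} Fix $\zeta>0$ such that $0.3\exp(-C\zeta)\ge1/4$, with $C$ from \eqref{eq:reduce}. Assume first that $n\ge\zeta h^{-2}$. For a real-valued score $S$, put
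\[
\Delta_k(\vz)=S(\vr^{k+1},\vz)-S(\vr^k,\vz),\qquad\text{so that}\quad\sum_k\Delta_k=0 .
\]
As $F_0$ has no atoms, there are $M\in[0,\infty)$ and a set $B$ with $F_0(B)=h$ such that $\max_k|\Delta_k|\ge M$ on $B$ and $\max_k|\Delta_k|\le M$ off $B$. We use this $B$. The score difference is $d=S(\bm R',\mZ)-S(\bm R,\mZ)=\sigma\Delta_k(\mZ)$, and $E_1=\{\sum_td_t\le0\}$. Under $Q$ the following hold.
\begin{itemize}
\item Off $B$ we have $|d|\le M$, and $\E_Q[d;\mZ\notin B]=\frac1{2L}\int_{B^c}\sum_k\Delta_k\dd\nu=0$.
\item On $B$ we have $Q_k^+=Q_k^-$. So, given $\mZ\in B$, the sign $\sigma$ is uniform and independent of $(k,\mZ)$.
\item Since $Q_k^\pm\ge F_0/2$, we have $Q(\mZ\in B,\ |d|\ge M)\ge h/(2L)\ge ch^{3/2}$.
\end{itemize}
Let $\ell$ be the number of dates with $\mZ_t\in B$ and $|d_t|\ge M$. It is binomial with mean at least $c\zeta h^{-1/2}$. Hence $\ell\to\infty$ in probability as $\eps\to0$, uniformly in $S$ and $n$.

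Condition on the set of dates with $\mZ_t\in B$, and on $(k_t,\mZ_t)$ at these dates, and suppose $\ell\ge1$. Then $\sum_td_t=U+V$ with $U$ and $V$ independent. Here $U$ is a sum of independent centred variables bounded by $M$. The term $V$ is a sum of fixed numbers with independent uniform signs, and $\ell$ of these numbers have modulus at least $M$. We claim that $U+V\le0$ with conditional probability at least $\frac12-C\ell^{-1/6}$.

If $M=0$, this follows from the symmetry of $V$. If $M>0$ and the standard deviation of $U$ is at least $\ell^{1/6}M$, we use the Berry--Esseen theorem. It puts the distribution function of $U$ uniformly within $C\ell^{-1/6}$ of a centred normal one, and the claim again follows by symmetry. In the remaining case, Chebyshev's inequality gives $|U|\le\ell^{1/3}M$ with probability at least $1-\ell^{-1/3}$. The Littlewood--Offord inequality of \citet{Erd45} states that a sum such as $V$ falls in any open interval of length $2M$ with probability at most $2^{-\ell}\binom{\ell}{\lfloor\ell/2\rfloor}\le\ell^{-1/2}$. Thus $|V|\le\ell^{1/3}M$ has probability at most $C\ell^{-1/6}$. The symmetry of $V$ now gives the claim.

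Consequently, there is $\eps_1>0$ such that $Q^n(E_1)-\exp(-cn)\ge0.45$ whenever $\eps\le\eps_1$ and $n\ge\zeta h^{-2}$. By \eqref{eq:reduce}, the error is at least $0.3\exp(-Cnh^2)$.

\emph{Step 2: vector-valued scores.} The positive cone of a vector partial order on a non-trivial finite-dimensional space lies in a half-space through the origin. Repeating this argument inside the bounding hyperplane shows that the order is contained in the lexicographic order of some basis. Enlarging the order can only reduce the error, so assume that it is lexicographic.

Let $S_{(\delta)}$ be the sum of the components of $\bm S$ with weights $\delta,\delta^2,\dots$. Fix $n$. Only finitely many sequences take values in $\{\vr^1,\dots,\vr^L\}$. So for each sample and all small $\delta$, every preference of $\bm S$ among these sequences is also a preference of $S_{(\delta)}$. The set of samples where this fails has $F_0^n$-probability tending to zero as $\delta\to0$. In all scenarios of Step~1, the law of the sample is bounded by $2^nF_0^n$. The bound for $S_{(\delta)}$ therefore carries over to $\bm S$.

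\emph{Step 3: small $n$.} If $n<\zeta h^{-2}$, define $\eps'>\eps$ by $n(\eps')^{2^m}=\zeta$. Every $\eps'$-scenario is an $\eps$-scenario. If $\eps'\le\eps_1$, the previous steps give an error of at least $0.3\exp(-C\zeta)\ge1/4$. Otherwise $n$ is bounded by a constant, and (i) gives an error of at least $1/4$ once $\eps_0$ is small.
\end{proof}

\begin{proof}[Proof of the lower bound in {\rm(iii)}]
For $n\le\eps^{-2}$ the bound follows from (i), so let $n>\eps^{-2}$. Take $B=\emptyset$, and let $q_k^\pm$ be the densities of $Q_k^\pm$. Under $Q$ and given $\mZ=\vz$, the indices of $(\bm R,\bm R')$ form the directed edge $(k,k+1)$ with weight $q_k^+(\vz)$, and the edge $(k+1,k)$ with weight $q_k^-(\vz)$.

The difference $q_k^+-q_k^-$ does not depend on $k$. Hence this law is a mixture of uniform laws on the edges of directed cycles. Each cycle $k\to k+1\to k$ carries edge weight $\min(q_k^+,q_k^-)$, and one of the two cycles through all $L$ indices carries edge weight $|q_k^+-q_k^-|$.

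Condition on the sample and on the cycle drawn at each date. Let $\mathcal R^0=(\bm R_t)$, and obtain $\mathcal R^{l+1}$ from $\mathcal R^l$ by advancing the index one step along the cycle at every date. Then $\mathcal R^1=(\bm R'_t)$, and all pairs $(\mathcal R^l,\mathcal R^{l+1})$ have the same conditional law. Since $L$ is even, $\mathcal R^L=\mathcal R^0$. A ranking cannot prefer $\mathcal R^l$ to $\mathcal R^{l+1}$ for all $l=0,\dots,L-1$. It follows that
\[
Q^n(E_1)\ge1/L\ge ch^{1/2}.
\]
For small $\eps$, the term $\exp(-cn)$ in \eqref{eq:reduce} is less than half of this, and the bound follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:DM}]
Take independent draws from $P$, with $B=\emptyset$ and rival $\bm R'$. The mean squared error is at least $\eps^2$ by Proposition~\ref{prop:cycle}\,(a). Any linear combination $d$ of the components of $\bm d_t$ has the form $\sigma\Delta_k(\mZ)$, with integrable functions $\Delta_k$ that sum to zero. Hence $\E_Qd=\frac1{2L}\int\sum_k\Delta_k\dd\nu=0$, and
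\[
|\E_Pd|=\Big|\E_P\Big[(d-\E_Pd)\Big(1-\frac{\mathrm dQ}{\mathrm dP}\Big)\Big]\Big|\le Ch\,\operatorname{Var}_P(d)^{1/2}.
\]
The choice $d=\E[\bm d_t]^\top\bm\Omega^{-1}\bm d_t$ gives $\E[\bm d_t]^\top\bm\Omega^{-1}\E[\bm d_t]\le Ch^2=C\eps^{2^m}$.
\end{proof}

\end{document}
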